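# Aggregator-Side Control of Convex Federated Learning: Lower Bounds with Fully Observed Nodes and a Self-Tuning Aggregation Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the aggregator is much easier to modify than the edge nodes. We ask how much it can gain when the nodes run plain gradient descent from broadcast models. The losses are convex and $\beta$-smooth, the gradient divergence is at most $\delta$, a minimizer lies within distance $B$, and the dimension is unrestricted. The aggregator observes every iterate, gradient and loss of every participating node, and it may give each node its own step sizes (at most $2/\beta$) and number of local updates. Suppose that the number of nodes exceeds a fixed power of the number $K$ of aggregations. For deterministic aggregators with full participation and $T$ local updates, we show that the best worst-case error is
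$$\frac{\beta B^2}{KT}+\min\Big\{\frac{\beta B^2}{K^2},\frac{\delta B}{\sqrt K}\Big\}$$
up to a polylogarithmic factor in $K$. The lower bound also holds for randomized aggregators if each round samples a polynomially small fraction of the nodes. We also give a control algorithm that, with full participation and step size $1/\beta$, attains this rate up to factors polynomial in $\log\log(T/K)$. It needs neither $\delta$ nor $B$, provided that $K$ is at least of order $\log\log(T/K)$.

## I. Introduction

Federated learning trains a model on data that stay at the edge nodes [2]. Training alternates between *local updates*, which consume computation, and *global aggregations*, which consume communication. Wang et al. [1] asked how a fixed resource budget should be divided between the two. They bounded the loss in terms of the gradient divergence $\delta$, and designed a controller that adapts the number $\tau$ of local updates from measurements reported by the individual nodes.

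Two questions remain. First, their controller minimizes an upper bound, so it does not show what the best controller could achieve. Later methods add momentum, extrapolation or reweighting at the aggregator [3]–[6]. An aggregator that sees the individual local models can go further: it can learn how each node drifts and choose its next broadcast to counter that drift. Second, the controller of [1] has a hand-tuned parameter that stands for the unknown distance to the optimum, and it has no end-to-end guarantee.

We study both questions for convex smooth losses. Our main contributions are as follows.

1. We prove that observing the individual nodes does not yield acceleration in large systems. Even with unlimited local updates, the worst-case error after $K$ aggregations is at least $\min\{\beta B^2/K^2,\delta B/\sqrt K\}$, up to a polylogarithmic factor. The aggregator may broadcast $m$ models per round and see all local trajectories. The bound needs $N\ge mK^{C}$ nodes, for an absolute constant $C$. It holds for deterministic aggregators with full participation, and for randomized aggregators with sparsely sampled nodes (Theorem 1).
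2. For deterministic aggregators with full participation in such systems, we determine the optimal worst-case loss under a resource budget up to a polylogarithmic factor, together with a value of $\tau$ that attains it (Corollary 1).
3. We give a control algorithm whose only inputs are the budget and a step size $\eta\le1/\beta$. Its guarantee, for full participation, involves only the gradient divergence measured at the aggregated models (Theorem 3).

## II. Related Work

Federated averaging was introduced in [2], and its aggregation frequency is adapted in [1], [3]. Upper and lower bounds for this particular algorithm appear in [7]–[10]. Under bounded gradient divergence and exact gradients, Patel et al. [10] obtain the rate $\beta B^2/T+\delta B/\sqrt K$. They also use the heterogeneity along the trajectory in place of a uniform bound. Lower bounds for federated averaging do not cover other aggregation rules.

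Algorithm-independent lower bounds are given in [7], [9], [11]. They allow the nodes to change their local procedure, and with exact proximal steps our hard instances can be solved to error $\delta B/K$ (Section V-B). Bounds of that kind therefore cannot imply ours.

Momentum at the aggregator accelerates convergence to a surrogate optimum for quadratic losses [12]. For identical losses, Khaled et al. [13] obtain the rate $\beta B^2/(KT)$. Charles and Rush [14] show that the map defined by several gradient steps need not be a gradient field. Our construction turns this phenomenon into a complexity bound.

We use several known tools: Nemirovski's maximum function and resisting oracle [15], random rotations [16], and the dyadic decomposition of a triangular matrix. The upper bounds use Nesterov's method with inexact steps [17]. The control algorithm adapts the bisection idea of Carmon and Hinder [18] from step sizes to aggregation intervals.

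Section III gives the definitions and Section IV formulates the problem. The lower bounds are in Section V, the control algorithm is in Section VI, and Section VII concludes.

## III. Preliminaries and Definitions

### A. Loss Function

Node $i\in\{1,\dots,N\}$ holds $D_i$ samples and has loss $F_i$. The global loss is $F\triangleq\sum_iD_iF_i/D$, where $D\triangleq\sum_iD_i$. The dimension is finite but arbitrary.

**Assumption 1.** Each $F_i$ is convex and $\beta$-smooth, $\|\nabla F_i(w)-\nabla F(w)\|\le\delta$ for all $i$ and $w$, and $F$ has a minimizer $w^*$ with $\|w^*\|\le B$.

### B. Distributed Gradient Descent

**Definition 1 (Aggregator).** Round $k$ has three steps.

1. The aggregator broadcasts at most $m$ models, an integer $\tau_k\ge1$, and a step-size rule for each node.
2. From each broadcast model, each participating node $i$ takes at most $\tau_k$ steps $w\leftarrow w-\eta\nabla F_i(w)$. The rule chooses each $\eta\in[0,2/\beta]$ from what the node has seen in this run.
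3. The aggregator receives all iterates of these runs, with their losses, gradients and node identities.

After at most $K$ rounds with $\sum_k\tau_k\le T$, the aggregator outputs $w^{\mathrm f}$. Its choices are arbitrary measurable functions of its observations and, if it is randomized, of its random bits.

The broadcast models may have any norm, and no linear-span condition is imposed. With $m=1$ and exact gradients, the definition includes the controller of [1] and the aggregation rules of [2]–[6]. It excludes methods that change the local update, such as FedProx [19] and SCAFFOLD [20].

## IV. Problem Formulation

As in [1], a local update costs $c>0$, an aggregation costs $b>0$, and the budget is $R$. For $m=1$ and full participation, we consider
$$\inf_{\text{deterministic aggregators}}\ \sup_{\text{Assumption 1}}\ F(w^{\mathrm f})-F(w^*)\quad\text{s.t.}\quad\sum_k(c\tau_k+b)\le R.\tag{1}$$
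The answer will be expressed through
$$G(K,T)\triangleq\frac{\beta B^2}{KT}+\min\Big\{\frac{\beta B^2}{K^2},\frac{\delta B}{\sqrt K}\Big\}.$$

## V. Convergence Analysis

We start from the function $M(z)=\max_j(z_j-j\Delta)$, whose gradient reveals one new coordinate per query. A long run of gradient descent reveals many, because it pushes the top pieces down until later pieces become active.

We add coordinates, private to each node, so that pushing on a piece raises all *earlier* pieces and no later one. The later pieces then never become active. This one-sided response cannot come from a fixed Hessian, which is symmetric. We obtain it by making the private coordinates move along spirals. One spiral serves each dyadic time scale, and a clock coordinate makes the motion consistent with a convex function.

### A. Definitions

Let $h$ be an integer above a sufficiently large absolute constant. Set
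$$J=2^h,\quad L=2h+1,\quad\nu=J^{-10},\quad\bar\nu=\nu\sqrt{LJ},$$
$$U=h^{C_0},\quad t_n=2^{n-1}U^4\ \ (1\le n\le L),\quad\Gamma=U^6,\quad\Delta=U^{13}.$$
The absolute constant $C_0$ comes from Lemma 1 and is taken large enough that $U\ge200L$. We use without comment that fixed powers of $U$ are negligible against powers of $J$.

*1) Tree features.* Let $\mathcal S$ be the probability simplex in $\mathbb R^J$. Identify $1,\dots,J$, from left to right, with the leaves of a complete binary tree. Let $\mu_v(x)$ be the sum of $x_j$ over the leaves below vertex $v$, and define
$$|x|^2\triangleq\sum_{v\ne\text{root}}\mu_v(x)^2\ \ge\ \|x\|^2.$$
For an internal vertex $v$ of height $h_v$, with left child $v'$ and right child $v''$, put $p_v=\sqrt{h_v}\,\mu_{v'}$ and $q_v=\sqrt{h_v}\,\mu_{v''}$.

Define the matrix $A$ by $\langle\pi,A\pi'\rangle=\langle p(\pi),q(\pi')\rangle$. If $j<j'$, then $A_{jj'}$ is the height of the lowest common ancestor of $j$ and $j'$. Otherwise it is zero. Counting common ancestors gives
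$$\langle x,Ax\rangle=-|x|^2/2\quad\text{whenever }\textstyle\sum_jx_j=0.\tag{2}$$

Let $\phi(\pi)=\langle\pi,A\pi\rangle$. For $\pi\in\mathcal S$, the complex vector $(p+\mathrm iq,\ 1+\mathrm i\phi)$ has squared norm at most $3h^2$. Append a positive real coordinate to obtain $\Psi(\pi)\in\mathbb C^{J+1}$ with $\|\Psi\|^2=6h^2$. Similarly, let $\tilde\pi=(\pi,\sqrt{2-\|\pi\|^2})$.

*2) Phases.* Time runs over $[t_1,t_L]$. Let $\lambda=\ln(1+\nu^{-2})$. On $[t_{n-1},t_n]$, set
$$\omega_n(t)=\nu^2\big(e^{\lambda(t/t_{n-1}-1)}-1\big),\qquad\omega_{n-1}(t)=1-\omega_n(t),$$
and let all other weights be zero. The weights are continuous and sum to one.

Define $W_n$ by $W_n'=\omega_n$, with $W_1(t_1)=t_1$ and $W_n(t_1)=\nu^2t_n$ for $n\ge2$. Then $W_n\le2t_n$. With $\kappa=1/(24h^3)$, put
$$\rho_n=\sqrt{W_n/t_n},\qquad\zeta_n=\sqrt{32\kappa t_n}\;W_n^{(1-\mathrm i/\kappa)/2}.$$
The spiral $\zeta_n$ satisfies
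$$\overline{\zeta_n'}\,\zeta_n=16t_n\omega_n(\kappa+\mathrm i).\tag{3}$$
The clock speed is $\sigma(t)=\Gamma\big(1-\frac{\ln(t/t_1)}{2L}\big)\in[\Gamma/2,\Gamma]$.

*3) The core function.* Let $\mathcal Y=(\mathbb R^{J+1}\times\mathbb C^{J+1})^L\times\mathbb R$, viewed as a real Euclidean space. A subscript $n$ denotes the $n$-th block. The first $J$ real coordinates of block $n$ are called $X_{n,1},\dots,X_{n,J}$. For $z\in\mathbb R^J$, let $\iota(z)$ have $X_{n,j}=z_j$ for all $n,j$, and all other coordinates zero.

For $\Pi=(\pi_1,\dots,\pi_L)\in\mathcal S^L$, define
$$Z_n(t,\pi_n)=\big(-W_n(t)\tilde\pi_n,\ \zeta_n(t)\Psi(\pi_n)\big),\qquad Z(t,\Pi)=\Big(Z_1,\dots,Z_L,\int_{t_1}^t\sigma\Big).$$
Let $V=\partial_tZ$, and let $V_\bullet$ be $V$ without its last coordinate. Because $\|\tilde\pi\|$ and $\|\Psi\|$ are constant, $\mathcal E(t)=\int_{t_1}^t\|V\|^2$ does not depend on $\Pi$. Define the affine functions
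$$\ell_{t,\Pi}(Y)=-\mathcal E(t)-\langle V(t,\Pi),Y-Z(t,\Pi)\rangle+\sum_n\omega_n(t)\Big(32t_n\phi(\pi_n)-\Delta\sum_jj\pi_{n,j}\Big)$$
and their maximum $f_0=\max_{t,\Pi}\ell_{t,\Pi}$. The core function is
$$f(Y)=\min_{P,e}\Big\{f_0(P)+\nu\sum_{n,j}|X_{n,j}(P)|+\tfrac12\|Y-P-e\|^2\Big\},\tag{4}$$
where $e$ is supported on the coordinates $X_{n,j}$ and has entries in $[-\nu,\nu]$. As a Moreau envelope, $f$ is convex and $1$-smooth.

*4) The node losses.* Let $O=(o_1,\dots,o_J)$ have orthonormal columns in $\mathbb R^{d_0}$. A model is $w=(x,y_1,\dots,y_N)$ with $x\in\mathbb R^{d_0}$. The part $y_i$ consists of:

- vectors $y_i^0,\dots,y_i^L\in\mathbb R^{d_0}$, restricted to the subspace where they sum to zero;
- one copy of each coordinate of $\mathcal Y$ other than the $X_{n,j}$;
- a scalar $\vartheta_i$.

Put $\Lambda=\sqrt{L+1}$ and $x_i^n=x/\Lambda+y_i^n$. The map $(x,y_i^0,\dots,y_i^L)\mapsto(x_i^0,\dots,x_i^L)$ is an isometry. Let $Y^{(i)}\in\mathcal Y$ have $X_{n,j}=\langle o_j,x_i^n\rangle$ for $n\ge1$, with its other coordinates taken from $y_i$. Let $\Xi_i=(x_i^0,(y_{i'})_{i'\ne i})$. Then $Y^{(i)}$, $\Xi_i$ and $\vartheta_i$ are mutually orthogonal groups of coordinates of $w$.

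Let $H(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-\frac12$ for $u\ge1$. With $r_0=6J^{3/2}\Delta$, define
$$\psi_i=-4J\Delta+2H(\|\Xi_i\|-r_0),\qquad u_i=f(Y^{(i)})-5\vartheta_i-\psi_i,$$
$$g_i^O(w)=\psi_i-\vartheta_i+H(u_i).\tag{5}$$
This function is convex, because $(a,a')\mapsto a'+H(a-a')$ is convex and nondecreasing in both arguments.

**Definition 2 (Exposure).** A model $w$ *exposes* node $i$ if $\|y_i\|>\nu^2\|w\|$.

Every model exposes at most $\nu^{-4}$ nodes.

### B. Main Results

We first record the sizes of these objects.

**Lemma 1.** For a suitable absolute constant $C_0$, wherever the derivatives exist,
$$\|Z_n\|\le Ut_n\rho_n,\quad\|V_n\|\le U\rho_n,\quad\|\partial_tV_n\|\le\frac{U\rho_n}{t_n},\quad\rho_n'\le\frac{U\rho_n}{t_n},\quad\omega_n\le U\rho_n^2,$$
$$\|V_n(t,\pi)-V_n(t,\pi')\|\le\frac{U\omega_n}{\rho_n}|\pi-\pi'|,\qquad\|V_\bullet\|\le U,\qquad\|\partial_tV_\bullet\|\le\frac Ut,$$
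$$t\,\|V_\bullet(t,\Pi)-V_\bullet(t,\Pi')\|^2\le U^2\sum_n\omega_nt_n|\pi_n-\pi_n'|^2.$$

*Proof.* See Appendix A. ∎

Hence $f_0$ is $2\Gamma$-Lipschitz and $f$ is $3\Gamma$-Lipschitz. By (5), $g_i^O$ is $4\Gamma$-Lipschitz and $17\Gamma^2$-smooth.

The next lemma is the main step. It shows that a very long run of gradient descent on $f$ reaches only one new coordinate.

**Lemma 2.** For every $z\in\mathbb R^J$,
$$M(z)-4\Gamma^2\le f(\iota(z))\le M(z)+\Gamma^2+\bar\nu\|\iota(z)\|.\tag{6}$$
Suppose that $\|Y^0-\iota(z)\|\le\nu$, and that $|X_{n,j}(Y^0)|\le\nu$ for all $n$ and all $j>k$. Run gradient descent on $f$ from $Y^0$, with step sizes in $[0,1]$ whose sum is at most $t_L-t_1-1$. Then at every iterate:

1. $\partial f/\partial X_{n,j}=0$ for all $n$ and all $j\ge k+2$;
2. $f$ and $\nabla f$ are unchanged if these coordinates are set to zero.

*Proof.* We find an exact subgradient flow of $f_0$, and then show that gradient descent follows it closely in every block. See Appendices B and C. ∎

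**Lemma 3.** Suppose that $w$ does not expose node $i$, and that $|\langle o_j,x_i^n\rangle|\le\nu^2\|w\|$ for all $n$ and all $j>k$. Run gradient descent on $g_i^O$ from $w$ for any number of steps, with step sizes in $[0,1]$. The iterates, losses and gradients are unchanged if $o_{k+2},\dots,o_J$ are replaced by zero vectors.

*Proof.* See Appendix D. ∎

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $K\ge2$, $m\ge1$ and $N\ge mK^C$, and let all $D_i$ be equal. Suppose that either

(a) the aggregator is deterministic and all nodes participate; or

(b) the aggregator may be randomized, and each round's set of participants is drawn independently of everything else, containing any given node with probability at most $1/(mK^C)$.

Then for all $\beta,\delta,B>0$ and all $T$, there are $(\delta/2)$-Lipschitz losses satisfying Assumption 1 such that
$$F(w^{\mathrm f})-F(w^*)\ge\frac1{(\log_22K)^C}\min\Big\{\frac{\beta B^2}{K^2},\frac{\delta B}{\sqrt K}\Big\}.$$
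In case (b), this holds with probability at least $1/2$.

*Proof.* Take the smallest admissible $h$ with $J\ge K+1$. Treat the output as a model broadcast in round $K+1$. For large $C$, the number of nodes ever exposed is at most $(K+1)m\nu^{-4}\le N/10$. We first use the losses (5) with step sizes at most $1$, and rescale at the end.

*Hiding the columns in case (a).* We choose the columns during the run, with $d_0$ large. After the broadcast of round $k$, call a unit vector *fresh* if it is orthogonal to all columns chosen so far, and to all vectors $x_i^n$ of all models broadcast so far.

A node exposed for the first time in round $k$ receives its own matrix. It consists of $o_1,\dots,o_{k-1}$, completed by fresh vectors. From then on the node answers with the loss defined by this matrix, so it holds no information about the later columns of $O$.

We next choose a fresh $o_k$. All nodes not yet exposed answer with the matrix $(o_1,\dots,o_k,0,\dots,0)$. After the output, we complete $O$ by fresh vectors and give it to every node that was never exposed.

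By Lemma 3, with $k-1$ in place of $k$, every answer in round $k$ agrees with the node's final loss.

*Hiding the columns in case (b).* Give all nodes the same uniformly random $O$. Consider a simulated run in which round $k$ is answered with $(o_1,\dots,o_k,0,\dots,0)$. Its broadcasts in round $k$ depend on $O$ only through $o_1,\dots,o_{k-1}$. Given these columns, each $o_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives
$$\Pr\big(|\langle o_j,x_i^n\rangle|>\nu^2\|w\|\big)\le\frac{\nu^{-4}}{d_0-J}.$$
For large $d_0$, the union of these events over all indices and broadcasts has probability at most $1/4$.

The probability that some node participates in a round in which it is exposed is at most $Km\nu^{-4}/(mK^C)\le1/4$. Outside these two events, Lemma 3 and induction show that the real run equals the simulated run. Hence some fixed $O$ makes this happen with probability at least $1/2$.

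*The gap.* Let $g$ be the average of the node losses. Take $w^\circ$ with $x=-6J\Delta\Lambda\sum_jo_j$ and all $y_i=0$. Then $\psi_i=-4J\Delta$. By (6), nodes with matrix $O$ have $u_i<0$ and loss $-4J\Delta$. The other nodes have $Y^{(i)}=\iota(z)$ with $z\le0$, so their loss is at most $J\Delta$. Thus $g(w^\circ)\le-3.5J\Delta$.

For every $w$ we have $\|\Xi_i\|\ge\|w\|/\Lambda-2\|y_i\|$. The loss of node $i$ is therefore at least
$$\psi_i-\vartheta_i\ge\max\big\{-4J\Delta-\|y_i\|,\ \ 2\|w\|/\Lambda-5\|y_i\|-3r_0\big\}.\tag{7}$$
The average of $\|y_i\|$ is at most $\|w\|/\sqrt N$, so $g(w)\ge\|w\|/\Lambda-3r_0$. Consequently $g$ has a minimizer of norm at most $B_0=3\Lambda r_0$, and $g\ge0$ outside that ball.

Suppose that $\|w^{\mathrm f}\|\le B_0$, and put $z=O^{\mathsf T}x/\Lambda$. At least $9N/10$ nodes have matrix $O$ and satisfy $\|y_i\|\le\nu$ and $|X_{n,J}(Y^{(i)})|\le\nu$. Hence $M(z)\ge-J\Delta-2\nu$. By (6), these nodes have loss at least $f(Y^{(i)})-6\vartheta_i-\frac12\ge-2J\Delta$. Using (7) for the other nodes gives $g(w^{\mathrm f})\ge-2.5J\Delta$. So the gap is at least $J\Delta$, whatever the norm of $w^{\mathrm f}$.

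*Rescaling.* Replace each node loss $g_i$ by $F_i(w)=a_0\,g_i(B_0w/B)$, where
$$a_0=\min\Big\{\frac{\delta B}{8\Gamma B_0},\ \frac{\beta B^2}{17\Gamma^2B_0^2}\Big\}.$$
These losses are $(\delta/2)$-Lipschitz and satisfy Assumption 1. A step of size at most $2/\beta$ on $F_i$ is a step of size at most $1$ on $g_i$. The gap becomes $a_0J\Delta$. Since $B_0=18\Lambda\Delta J^{3/2}$, $J=O(K)$, and $\Lambda,\Gamma,\Delta$ are bounded by fixed powers of $h$, the theorem follows. ∎

*Remark.* The obstruction comes from the local gradient steps. Suppose that all nodes instead return exact proximal points of the broadcast model, with parameter $t$. Their average gives the gradient of the averaged Moreau envelope. For $(\delta/2)$-Lipschitz losses, this envelope is $1/t$-smooth and within $t\delta^2/8$ of $F$. Nesterov's smoothing argument [21] then gives error $2B^2/(tK^2)+t\delta^2/8$, which equals $\delta B/K$ at $t=4B/(\delta K)$.

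The remaining term of $G$ comes from limited computation.

**Theorem 2.** For any $N$, $m$ and $T\ge K\ge1$, and any randomized aggregator, there are identical losses satisfying Assumption 1 such that, with probability at least $1/2$,
$$F(w^{\mathrm f})-F(w^*)\ge\frac{\beta B^2}{3200\,KT}.$$

*Proof.* On a smoothed maximum function, $\tau$ steps reveal $O(\sqrt\tau)$ coordinates. See Appendix E. ∎

## VI. Control Algorithm

In this section all nodes participate, $m=1$, and $N$ and the $D_i$ are arbitrary. The step size is a constant $\eta\le1/\beta$. We first treat known parameters and then remove that requirement.

### A. Approximate Solution to (1)

Define the measured divergence at $x$ by
$$\delta(x)^2\triangleq\sum_i\frac{D_i}D\|\nabla F_i(x)-\nabla F(x)\|^2.$$
A *trial* with parameters $(\tau,n)$ starts from $x_0=v_0=0$. For $k=1,\dots,n$, with $\alpha_k=2/(k+1)$, it does the following.

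1. Broadcast $y_k=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1}$.
2. Let $x_k$ be the weighted average of the local models after $\tau$ updates.
3. Set $v_k=v_{k-1}+(x_k-y_k)/\alpha_k$.

Put $t=\eta\tau$. The *drift* of the trial is $\mathcal D=t^2\sum_k\delta(x_k)^2/\alpha_k^2$ if $\tau>1$, and $\mathcal D=0$ if $\tau=1$.

**Lemma 4.** If the $F_i$ are convex and $\beta$-smooth and $w^*$ minimizes $F$, then
$$F(x_n)-F(w^*)\le\frac{\alpha_n^2}{2t}\big(\|w^*\|^2-\|v_n-w^*\|^2+\mathcal D\big).\tag{8}$$

*Proof.* A gradient step from $w$ to $w^+$ does not increase $F_i$, and for every $z$ it satisfies
$$F_i(w^+)\le F_i(z)+\frac{\|w-z\|^2-\|w^+-z\|^2}{2\eta}.$$
Summing over a round, the final local model $w_i$ satisfies
$$F_i(w_i)\le F_i(z)+\frac{\|y_k-z\|^2-\|w_i-z\|^2}{2t}.$$
Let $s^2=\sum_i\frac{D_i}D\|w_i-x_k\|^2$. By convexity and the Cauchy–Schwarz inequality, $F(x_k)\le\sum_i\frac{D_i}DF_i(w_i)+\delta(x_k)s$. Averaging over the nodes and maximizing $\delta(x_k)s-s^2/(2t)$ over $s$ gives
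$$F(x_k)\le F(z)+\frac{\|y_k-z\|^2-\|x_k-z\|^2}{2t}+\frac{t\,\delta(x_k)^2}2.$$
If $\tau=1$, the round is a gradient step on $F$, and the last term can be dropped.

Take $z=(1-\alpha_k)x_{k-1}+\alpha_kw^*$. Then $y_k-z=\alpha_k(v_{k-1}-w^*)$ and $x_k-z=\alpha_k(v_k-w^*)$. Apply convexity to $F(z)$, subtract $F(w^*)$, and divide by $\alpha_k^2$. The resulting inequalities telescope, because $\alpha_1=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. ∎

**Proposition 1.** Let Assumption 1 hold with $\delta>0$, and let $\eta=1/\beta$ and $T\ge K$. The trial with $n=K$ and
$$\tau^*=\min\Big\{\Big\lfloor\frac TK\Big\rfloor,\ \Big\lceil\frac{\beta B}{\delta K^{3/2}}\Big\rceil\Big\}$$
has error at most $4G(K,T)$.

*Proof.* Put $s=\beta B/(\delta K^{3/2})$. If $s\le1$, then $\tau^*=1$ and (8) gives $2\beta B^2/K^2$, which is twice the minimum in $G$.

If $s>1$, that minimum is $\delta B/\sqrt K$, and (8) gives $2\beta B^2/(\tau^*K^2)+K\tau^*\delta^2/(2\beta)$. The first term is at most $\max\{4\beta B^2/(KT),2\delta B/\sqrt K\}$. The second is at most $\delta B/\sqrt K$, because $\tau^*\le2s$. ∎

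**Corollary 1.** Let $\beta,\delta,B>0$, $K_R=\lfloor R/(b+c)\rfloor\ge2$ and $T_R=\lfloor R/c\rfloor$. If there are $N\ge K_R^C$ equally weighted nodes, the value of (1) equals $G(K_R,T_R)$ up to a polylogarithmic factor in $K_R$. For $b\ge c$, this is of order
$$\frac{\beta B^2bc}{R^2}+\min\Big\{\frac{\beta B^2b^2}{R^2},\ \delta B\sqrt{\frac bR}\Big\}.$$

*Proof.* A feasible run has at most $K_R$ rounds and $T_R$ updates, so Theorems 1(a) and 2 give the lower bound. Proposition 1 with $\lfloor K_R/2\rfloor$ rounds and $\lfloor T_R/2\rfloor$ updates is feasible and gives the upper bound. ∎

With several resource types, the same proof applies after minimizing $K_R$ and $T_R$ over the types. Proposition 1 of [1] shows that the minimizer of the bound derived there tends to one as the budget grows. Here $\tau^*=1$ as soon as $K\ge(\beta B/\delta)^{2/3}$.

### B. Adaptive Federated Learning

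The value $\tau^*$ depends on $B$, which cannot be measured. The controller instead compares the distance travelled in a trial with its drift. Call a trial *short* if $\|v_n\|^2\ge2\mathcal D$, and *long* otherwise. A trial with $\tau=1$ is always short. To measure $\delta(x_k)$ and $F(x_k)$, we follow each iteration with one extra round that broadcasts $x_k$ with $\tau=1$.

**Algorithm 1: Procedure at the aggregator**

*Input:* $K$, $T$, $\eta$.

1. Set $l=\lfloor\log_2(T/K)\rfloor$, $S=2+\lceil\log_2(1+l)\rceil$ and $n=\lfloor K/(2S)\rfloor$.
2. Run trials of length $n$ with $\tau=1$ and $\tau=2^l$.
3. If the second trial is long, bisect on the exponent of $\tau$. Keep a short trial at the lower end and a long trial at the upper end, until the exponents are adjacent.
4. Among all trials, output the final model with the smallest loss.

**Theorem 3.** Let the $F_i$ be convex and $\beta$-smooth, and let $F$ have a minimizer with $\|w^*\|\le B$. Let $\eta\le1/\beta$ and $T\ge K\ge2S$, and let $\hat\delta$ be the largest measured value of $\delta(x_k)$. Algorithm 1 uses at most $K$ rounds and $T$ updates, and
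$$F(w^{\mathrm f})-F(w^*)\le\frac{128S^2B^2}{\eta KT}+\min\Big\{\frac{64S^2B^2}{\eta K^2},\ \frac{10\sqrt S\,\hat\delta B}{\sqrt K}\Big\}.$$

*Proof.* There are at most $S$ trials of $2n$ rounds, and each round has at most $T/K$ updates. So the budget is respected.

The bracket in (8) is at most $2B\|v_n\|-\|v_n\|^2+\mathcal D$. For a short trial this is at most $2B^2$, so the error is at most $4B^2/(tn^2)$. For a long trial it is at most $2B\sqrt{2\mathcal D}+\mathcal D$. Since $\alpha_n^2\mathcal D\le nt^2\hat\delta^2$, the error of a long trial is at most $3\hat\delta B/\sqrt n+nt\hat\delta^2/2$.

The trial with $\tau=1$ therefore has error at most $4B^2/(\eta n^2)$. If the trial with $\tau=2^l$ is short, its error is at most $8KB^2/(\eta Tn^2)$. Otherwise, bisection finds a short trial at some $t$ and a long trial at $2t$. The better of these two has error at most
$$\frac{3\hat\delta B}{\sqrt n}+\min\Big\{\frac{4B^2}{tn^2},\ nt\hat\delta^2\Big\}\le\frac{5\hat\delta B}{\sqrt n},$$
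where we bounded the minimum by the geometric mean. Substituting $n\ge K/(4S)$ completes the proof. ∎

Under Assumption 1 we have $\hat\delta\le\delta$, so with $\eta=1/\beta$ the error is $O(S^2G(K,T))$. Theorem 3 itself needs no uniform bound on the divergence. It therefore also covers linear regression with different covariance matrices at different nodes, where no such bound exists.

## VII. Conclusion

We have studied what an aggregator can achieve on convex smooth losses when the nodes run plain gradient descent from broadcast models. In large systems with full participation, averaging with momentum and a suitable $\tau$ is optimal among deterministic aggregators up to logarithms, even against those that see every local trajectory. The same lower bound holds for randomized aggregators under sparse sampling. A suitable $\tau$ can be found from measured quantities.

The lower bound is a high-dimensional worst-case statement, and its exponent $C$ is large and not optimized. It does not cover small systems, randomized aggregators with full participation, or a different starting model for every node. We leave these cases open.

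## Appendix

### A. Proof of Lemma 1

Let $x=\pi-\pi'$. Between $\pi$ and $\pi'$, the squared change of $p+\mathrm iq$ is at most $h|x|^2$. The squared change of $\phi=\langle p,q\rangle$ is at most $2h^3|x|^2$, since $\|p\|,\|q\|\le h$. The coordinates appended in $\Psi$ and $\tilde\pi$ are $1$-Lipschitz functions of the others. Hence
$$\|\Psi(\pi)-\Psi(\pi')\|^2\le6h^3|x|^2,\qquad\|\tilde\pi-\tilde\pi'\|^2\le2|x|^2.\tag{9}$$

On $[t_{n-1},t_n]$, with $s=t/t_{n-1}-1$, integration gives
$$\rho_n^2=\nu^2+\frac{\nu^2}2\Big(\frac{e^{\lambda s}-1}\lambda-s\Big)\ge\frac{\nu^2e^{\lambda s}}{2\lambda}.$$
For $t\ge t_n$ we thus have $\rho_n^2\ge1/(2\lambda)$, and this also holds for $n=1$. It follows that $\omega_n\le2\lambda\rho_n^2$ and $t_n|\omega_n'|\le4\lambda^2\rho_n^2$ throughout. Also $\rho_n\le\sqrt2$ and $\lambda\le15h$.

Write $\lesssim$ for inequality up to a fixed power of $h$ that does not depend on $C_0$. We have
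$$|\zeta_n|=\sqrt{32\kappa}\,t_n\rho_n,\qquad\frac{\zeta_n'}{\zeta_n}=\frac{(1-\mathrm i/\kappa)\,\omega_n}{2t_n\rho_n^2},\qquad\rho_n'=\frac{\omega_n}{2t_n\rho_n}.$$
Therefore $|\zeta_n'|\lesssim\omega_n/\rho_n\lesssim\rho_n$ and $|\zeta_n''|\lesssim\rho_n/t_n$. With (9), this gives all the single-block bounds with a fixed power of $h$ in place of $U$.

For the bounds on $V_\bullet$, note that at most two blocks move at any time, that these blocks have $t\le2t_n$, and that $\omega_n^2/\rho_n^2\lesssim\omega_n$. Finally, choose $C_0$ larger than all the exponents obtained. ∎

### B. A Reference Trajectory

Fix $z$. Put $\bar z_j=z_j-j\Delta$ and $M=\max_j\bar z_j$. By Brouwer's theorem, the map $\pi\mapsto\mathrm{Proj}_{\mathcal S}(\pi+\bar z+32t_nA\pi)$ has a fixed point $\pi_n^*$. This point is supported on the largest entries of $\bar z+32t_nA\pi_n^*$.

Let $j_n$ be the last index in its support. Since $A$ is nonnegative and strictly upper triangular, $(A\pi_n^*)_j=0$ for $j\ge j_n$, and the largest entry equals $\bar z_{j_n}=M$. Thus the vector $\xi_n=M\mathbf 1-\bar z-32t_nA\pi_n^*$ is nonnegative and vanishes on the support of $\pi_n^*$.

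If $|z_j|\le1$ for $j>k$, then $\bar z_j\le M-\Delta/2$ for $j\ge k+2$. In that case
$$j_n\le k+1,\qquad\xi_{n,j_n}=0,\qquad\xi_{n,j}\ge\Delta/2\quad(j\ge k+2).\tag{10}$$

Define $Y^*(t)=\iota(z)+Z(t,\Pi^*)$ and $V^*(t)=V(t,\Pi^*)$. Let $\Phi_n(\pi)=\langle\pi,\xi_n\rangle+\Theta_n(\pi)$, where
$$\Theta_n(\pi)=8t_n|\pi-\pi_n^*|^2-\tfrac12W_n(t)\|\tilde\pi-\tilde\pi_n^*\|^2-8\kappa t_n\|\Psi(\pi)-\Psi(\pi_n^*)\|^2.$$
By (9) and $W_n\le2t_n$,
$$\Phi_n(\pi)\ge4t_n|\pi-\pi_n^*|^2,\qquad\Phi_n(\pi_n^*)=0,\tag{11}$$
$$|\Theta_n(\pi)-\Theta_n(\pi')|\le12t_n\big(|\pi-\pi_n^*|+|\pi'-\pi_n^*|\big)|\pi-\pi'|.\tag{12}$$

**Lemma 5.** For all $t$, $\Pi$ and $Y$,
$$\ell_{t,\Pi}(Y)=M-\mathcal E(t)-\sum_n\omega_n(t)\Phi_n(\pi_n)-\langle V(t,\Pi),Y-Y^*(t)\rangle.\tag{13}$$
Moreover, for $s\in[t_1,t_L]$, let $\chi=\|V_\bullet(t,\Pi)-V_\bullet^*(t)\|$ and $I=\int_t^s\ln(s'/t)\,ds'$. Then
$$\ell_{s,\Pi^*}(Y^*(s))-\ell_{t,\Pi}(Y^*(s))\ge\frac{t\chi^2}{U^2}+\frac{\Gamma^2I}{8L}\ge0.\tag{14}$$

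*Proof.* It suffices to check (13) at $Y=Y^*(t)$. Fix a block and drop the index $n$ from $\pi$, $\omega$ and $W$. Let $\Omega$ be the imaginary part of $\sum_a\overline{\Psi_a(\pi)}\Psi_a(\pi^*)$. Then
$$\Omega=\langle\pi,A\pi^*\rangle-\langle\pi^*,A\pi\rangle+\phi(\pi^*)-\phi(\pi).$$
By (2),
$$\phi(\pi)+\Omega/2=\langle\pi,A\pi^*\rangle-|\pi-\pi^*|^2/4.$$
By (3) and the constant norms of $\tilde\pi$ and $\Psi$,
$$-\langle V_n(t,\pi),Z_n(t,\pi^*)-Z_n(t,\pi)\rangle=\omega\Big(\tfrac12W\|\tilde\pi-\tilde\pi^*\|^2+8\kappa t_n\|\Psi(\pi)-\Psi(\pi^*)\|^2+16t_n\Omega\Big).$$
The other terms of this block sum to $\omega(\langle\pi,\bar z\rangle+32t_n\phi(\pi))$. The total is
$$\omega\big(\langle\pi,\bar z+32t_nA\pi^*\rangle-\Theta_n(\pi)\big)=\omega\,(M-\Phi_n(\pi)).$$
Summing over the blocks proves (13).

By (13), the left side of (14) equals
$$\sum_n\omega_n(t)\Phi_n(\pi_n)+\int_t^s\langle V(t,\Pi)-V^*(s'),V^*(s')\rangle\,ds'.$$
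The sum is at least $4t\chi^2/U^2$, by (11) and Lemma 1. The clock contributes $\frac\Gamma{2L}\int_t^s\ln(s'/t)\sigma(s')\,ds'\ge\Gamma^2I/(4L)$ to the integral. The blocks contribute at least $-U\chi|s-t|-U^2I$.

We have
$$I\ge\frac{(s-t)^2}{2\max\{s,t\}}.\tag{15}$$
If $s\le2t$, this gives $U\chi|s-t|\le t\chi^2/U^2+U^4I$. If $s>2t$, it gives $U\chi|s-t|\le8U^2I$, because $\chi\le2U$. Now (14) follows from $\Gamma^2\ge16LU^4$. ∎

In particular,
$$f_0(Y^*(s))=M-\mathcal E(s),\qquad-V^*(s)\in\partial f_0(Y^*(s)).\tag{16}$$

### C. Proof of Lemma 2

Lemma 1 gives $\|Z(t_1,\Pi^*)\|\le U^5+1$. By (16) and the Lipschitz bound, $|f_0(\iota(z))-M|\le\Gamma^2$. By (4), $f_0(Y)-3\Gamma^2\le f(Y)\le f_0(Y)+\bar\nu\|Y\|$. This proves (6).

Discard steps of size zero. To an iterate $Y$, assign the time $s$ equal to $t_1$ plus the sum of the preceding step sizes. Let $(P,e)$ attain the minimum in (4). The optimality conditions are
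$$\nabla f(Y)=Y-P-e=-\mathbb E\,V(t,\Pi)+\varsigma,\tag{17}$$
together with the condition that $\nabla f(Y)$ is normal at $e$ to the box of admissible $e$. Here $\mathbb E$ is a convex combination over *active* pairs $(t,\Pi)$, meaning those that attain $f_0(P)$. The vector $\varsigma$ is a subgradient of the absolute-value term. We have $\|\varsigma\|,\|e\|\le\bar\nu\le\sqrt\nu/t_L$.

*Step 1: $\|P-Y^*(s)\|\le4\Gamma$.* Let $\bar f$ be the Moreau envelope of $f_0$ with parameter one. By (17), $P=\mathrm{prox}_{f_0}(Y-e-\varsigma)$, so $\|\nabla f-\nabla\bar f\|\le3\bar\nu$.

Put $\hat Y(s)=Y^*(s)-V^*(s)$. By (16), $\mathrm{prox}_{f_0}(\hat Y(s))=Y^*(s)$ and $\nabla\bar f(\hat Y(s))=-V^*(s)$. A gradient step of size $\eta\le1$ on $\bar f$ from $\hat Y(s)$ thus lands within $2\int_s^{s+\eta}\|\partial_tV^*\|$ of $\hat Y(s+\eta)$. Such steps are nonexpansive, so
$$\|Y-\hat Y(s)\|\le(\nu+U^5+1+2\Gamma)+(2UL+\Gamma)+3\bar\nu t_L\le4\Gamma-1.$$
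Nonexpansiveness of the proximal map gives the claim.

*Step 2: every active pair has $|t-s|\le U^2-1$.* Since $\ell_{t,\Pi}(P)\ge\ell_{s,\Pi^*}(P)$, Step 1 and (14) give
$$\frac{t\chi^2}{U^2}+\frac{\Gamma^2I}{8L}\le4\Gamma\|V(t,\Pi)-V^*(s)\|\le4\Gamma\chi+\frac{4\Gamma^2}L|\ln(s/t)|.$$
Maximizing over $\chi$ yields
$$I\le32LU^2/t+32|\ln(s/t)|\le U.$$
By (15) and $t_1=U^4$, this forces $s/t\in[\frac12,2]$. The same inequalities then give $(s-t)^2\le128LU^2+256|s-t|$, which implies the claim.

By Lemma 1, each $\rho_n$ changes by a factor of at most $2$ between time $s$ and any time within $U^2$ of $s$.

*Step 3: the error in block $n$ scales with $\rho_n$.* Fix $n$ and consider iterates with $s\le3t_n$. Put $\varrho=\rho_n(s)+\sqrt\nu$ and $r=2U^3\varrho$. We claim that every active pair satisfies
$$\|Q\|\le8U^5\varrho,\qquad\text{where }Q=P_n-Y_n^*(t).\tag{18}$$

Let $\eta$ be the next step size, taking $\eta=1$ at the last iterate. Define
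$$E=Y_n-Y_n^*(s),\qquad\bar V=\frac{Y_n^*(s+\eta)-Y_n^*(s)}\eta,\qquad d=\nabla_nf(Y)+\bar V.$$
The next value of $E$ is $E-\eta d$. For an active pair, put $\gamma=V_n^*(t)-V_n(t,\pi_n)$. By (17),
$$d-\mathbb E\gamma=\mathbb E\big(\bar V-V_n^*(t)\big)+\varsigma_n,\qquad Q-(E-d)=Y_n^*(s)-Y_n^*(t)+\bar V-e_n.$$
Step 2 and Lemma 1 bound the norms of these two vectors by $r/t_n$ and $r$, respectively.

By (13), an active $\pi_n$ minimizes
$$\pi\mapsto\omega_n(t)\Phi_n(\pi)+\langle V_n(t,\pi),Q\rangle\tag{19}$$
over $\mathcal S$. Comparing with $\pi_n^*$, and using (11) and Lemma 1, we obtain
$$\langle\gamma,Q\rangle\ge4\omega_n(t)t_n|\pi_n-\pi_n^*|^2\ge4t_n\|\gamma\|^2/U^3.$$
Hence $\langle\gamma,E-d\rangle\ge4t_n\|\gamma\|^2/U^3-r\|\gamma\|\ge-U^3r^2/(16t_n)$. Averaging gives
$$\langle d,E-d\rangle\ge-\frac{U^3r^2}{16t_n}-\frac r{t_n}(\|E\|+\|d\|).$$
For every $\eta'\in[0,1]$, Young's inequality now yields
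$$\begin{aligned}\|E-\eta'd\|^2&=\|E\|^2-2\eta'\langle d,E-d\rangle-\eta'(2-\eta')\|d\|^2\\&\le\|E\|^2+\frac{\eta'}{t_n}\big(\|E\|^2+U^3r^2\big).\end{aligned}$$
Apply this with $\eta'=\eta$ at all earlier iterates, and with $\eta'=1$ at the current one. Since $r$ is nondecreasing in $s$,
$$\|E-d\|^2\le\exp(3)\big(\|E^0\|^2+U^3r^2\big).$$
The initial error satisfies $\|E^0\|\le\nu+Ut_n\rho_n(t_1)$. This is at most $U^5\varrho$ for $n=1$, and at most $\sqrt\nu$ for $n\ge2$. Hence $\|E-d\|\le7U^5\varrho$, which proves (18).

*Step 4: a block with $\omega_n(t)\ge\nu/2$ puts no mass on $j\ge k+2$.* For such a block of an active pair, $t\le2t_n$, so $s\le3t_n$. Lemma 1 gives $\sqrt\nu\le\sqrt{2U}\rho_n(t)$, so (18) gives $\|Q\|\le U^6\rho_n(t)$.

After division by $\omega_n(t)$, the second term of (19) is therefore $U^7$-Lipschitz in the norm $|\cdot|$. Comparison with $\pi_n^*$ gives $t_n|\pi_n-\pi_n^*|\le U^7/4$.

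The hypotheses give $|z_j|\le2\nu$ for $j>k$, so (10) applies. Suppose that $\pi_{n,j}>0$ for some $j\ge k+2$. Move a small mass $\varepsilon$ from $j$ to $j_n$. This displacement has $|\cdot|$-norm at most $\varepsilon\sqrt{2h}$. By (10) and (12), the normalized objective changes by at most
$$-\varepsilon\Delta/2+7\varepsilon\sqrt{2h}\,U^7+O(\varepsilon^2)<0.$$
This contradicts minimality.

*Step 5: the remaining force is absorbed exactly.* Fix a coordinate $X_{n,j}$ with $j\ge k+2$, and read (17) in this coordinate. The contribution of $f_0$ is $a=\mathbb E[\omega_n(t)\pi_{n,j}]$, which lies in $[0,\nu/2]$ by Step 4. Assume inductively that $|Y|\le\nu$ in this coordinate.

If the partial derivative of $f$ were positive, then $e=\nu$ and $P<0$, so it would equal $a-\nu<0$. If it were negative, then $e=-\nu$ and $P>0$, so it would equal $a+\nu>0$. It is therefore zero. The coordinate does not move, which continues the induction and proves the first claim.

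Since $|a|<\nu$, we must also have $P=0$ and $e=Y$ in this coordinate. Setting both $Y$ and $e$ to zero there preserves the optimality conditions, the value and the gradient. This proves the second claim. ∎

### D. Proof of Lemma 3

Consider a step of size $\eta$ on $g_i^O$. It moves $Y^{(i)}$ by a gradient step on $f$ of size $\eta H'(u_i)\le1$, so $f$ does not increase. It increases $\vartheta_i$ by at least $\eta$, and it decreases $\psi_i$ by at most $4\eta$. Thus $u_i$ decreases by at least $\eta$. Once $u_i\le0$, the function $f$ no longer affects the run.

Let $z=O^{\mathsf T}x/\Lambda$. Then $\|Y^{(i)}-\iota(z)\|\le\|y_i\|\le\nu^2\|w\|$ and $M(z)\le\|w\|/\Lambda$. By (6) and $\|\Xi_i\|\ge\|w\|/\Lambda-2\|y_i\|$, the initial value satisfies
$$u_i\le3r_0-\frac{\|w\|}{2\Lambda}.$$
This bound and the decrease of $u_i$ also hold when some columns of $O$ are zero.

If $\|w\|\ge6\Lambda r_0$, then $u_i\le0$ throughout both runs, and neither depends on $O$.

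Otherwise $\nu^2\|w\|\le\nu$, and the step sizes applied to $f$ sum to at most $3r_0+1\le t_L-t_1-1$. Lemma 2 applies. By induction over the steps, its two claims show that the runs coincide. ∎

### E. Proof of Theorem 2

Here let $J=\lceil3\sqrt{KT}\rceil+1$, and let $o_1,\dots,o_J$ be uniformly random orthonormal vectors. Let $g$ be the Moreau envelope, with parameter one, of
$$\max\Big\{-8J,\ \ \max_j(\langle o_j,w\rangle-4j),\ \ 2\|w\|-24J^{3/2}\Big\}.$$
Its minimum is $-8J$, attained at $-8J\sum_jo_j$, a point of norm $8J^{3/2}$.

Consider $\tau\le T$ steps of size at most $1$ from $w_0$. The proximal point of $w$ has the form $\gamma'(w-\sum_j\pi_jo_j)$, with $\gamma'\in(0,1]$, $\pi\ge0$ and $\sum_j\pi_j\le1$. By induction, every proximal point of the run has the form
$$P=\gamma w_0-\sum_ja_jo_j,\qquad\gamma\in[0,1],\quad a_j\ge0,\quad\sum_ja_j\le\tau+1.$$

Suppose that
$$|\langle o_j,w_0\rangle|\le\frac{\|w_0\|}{24J^{3/2}+T+1}\qquad\text{for all }j>k.\tag{20}$$
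If a piece $\langle o_j,\cdot\rangle-4j$ is active at $P$, then $\|P\|\le24J^{3/2}$. Hence $|\gamma\langle o_{j'},w_0\rangle|\le1$ for all $j'>k$.

Let $r=\lceil\sqrt{\tau+1}\rceil$. If the active index satisfied $j>k+r$, we would have $a_{j'}\ge4(j-j')-2$ for $k<j'\le k+r$. These lower bounds sum to at least $2r^2>\tau+1$, which is impossible. So the run is unchanged if the pieces beyond $k+r$ are deleted.

Simulate the protocol with these truncated functions, advancing $k$ by $r$ in each round. As in case (b) of Theorem 1, in a large enough dimension (20) holds for all broadcasts and for the output with probability at least $1/2$. The real run then equals the simulated run, and some fixed choice of the $o_j$ achieves this probability.

At most $\sum_{k'}\lceil\sqrt{\tau_{k'}+1}\rceil\le3\sqrt{KT}<J$ pieces are used. The envelope lies at most $2$ below the maximum. If $\|w^{\mathrm f}\|\le24J^{3/2}$, piece $J$ therefore gives $g(w^{\mathrm f})\ge-4J-3$. Otherwise $g(w^{\mathrm f})>0$. The gap is thus at least $J$.

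Finally, set $F_i(w)=\frac{\beta B^2}{128J^3}\,g(8J^{3/2}w/B)$ for all $i$. Assumption 1 holds, and steps of size at most $2/\beta$ become steps of size at most $1$ on $g$. The gap is at least $\beta B^2/(128J^2)\ge\beta B^2/(3200KT)$. ∎
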